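# A Short Proof of the Error Bound for Subsampling Based Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm `SimpleSONNET` of Chakrabarty, Sengupta and Chen (2025) clusters several subnetworks that share a random set of nodes and uses the shared nodes to align the labels. Their main theorem bounds the error on the whole network in terms of the errors on the subnetworks. We give a short, self-contained proof of that theorem, consisting of one count of nodes and one application of Markov's inequality. The assumptions and the error bound are unchanged, and the bound on the failure probability improves. The proof also covers majority voting on the shared nodes.

*Key words and phrases:* Community detection, divide and conquer, label matching, sampling without replacement, subsampling.

## 1. Introduction

A network that is too large to be clustered at once can be clustered in pieces. Each piece determines its community labels only up to a permutation, so the labels must be aligned before they are combined. Gao et al. (2017) aligned leave-one-out estimates one label at a time. Chen et al. (2016) stitched overlapping estimates of two communities by the sign of their correlation. Zhou and Amini (2020) matched labels across overlapping blocks of a bipartite network, and Mukherjee et al. (2021) used greedy matching along a sequence of subnetworks.

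Chakrabarty et al. (2025) proposed `SONNET`, in which all subnetworks share one random overlap. Their main result (Theorem 2 there) is an error bound for the basic version, `SimpleSONNET`, valid for any network model and any sufficiently accurate clustering method. Their argument starts from bounds on the community sizes in the overlap (their Lemma S3). It shows that a permutation that best matches a subnetwork to the truth remains best on the overlap, and that the stitching permutation is a product formed from two such permutations (their Theorem 1). These statements are then combined over the subnetworks. Zhou and Amini (2020) also proceed by first restricting and then composing optimal permutations.

This paper proves the theorem by comparing two estimates directly, on the nodes that both label correctly. The correct alignment agrees on all of these nodes, while any other alignment disagrees on all of them in at least two communities. The restriction step is therefore not needed, nor is any triangle inequality between labelings or analysis of a confusion matrix. The count takes place on a single event, whose probability is bounded in a few lines without quoting a concentration inequality.

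The ingredients are known. The fact that a nontrivial permutation moves at least two labels is standard in label alignment; see arXiv:2612.33677, Section S.2.2, for a recent use. The tail estimate follows from Hoeffding (1963), and our derivation is the expansion of Chvátal (1979), also presented by Mulzer (2018, Section 5.2), with its free parameter fixed in advance. What is new is the reduction of the theorem, with its exact constants, to these two facts.

Section 2 describes the algorithm and Section 3 states the theorem. Section 4 gives two further consequences, and Section 5 is a discussion. Complete proofs are in the Supplementary Material that follows it.

## 2. Methodology

The network has a set $S$ of $n$ nodes with fixed true labels $z:S\to\{1,\dots,K\}$. The smallest community contains a proportion $\pi_{min}$ of the nodes. The membership matrix $C$ has entries $C_{ik}=\mathbf 1\{z(i)=k\}$, and $C_{I*}$ consists of its rows indexed by $I$. We write $\mathbf E_K$ for the set of $K\times K$ permutation matrices and $\|\cdot\|_0$ for the number of nonzero entries. The error rate of an estimate $\hat C$ is

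$$\delta(\hat C,C)=\frac1n\min_{E\in\mathbf E_K}\|\hat CE-C\|_0 .$$

We pass freely between labelings and their membership matrices. Multiplying on the right by $E\in\mathbf E_K$ permutes the labels. For two membership matrices, $\|C_1-C_2\|_0$ is **twice** the number of nodes whose labels differ.

The algorithm takes an overlap size $o$, a number of subnetworks $s$, and a community detection method $\mathcal A$. Let $m=(n-o)/s$.

**Algorithm 1** `SimpleSONNET` (Chakrabarty et al., 2025)

1. *Division.* Draw a set $S_0$ of $o$ nodes uniformly without replacement. Divide the other nodes at random into sets $S_1',\dots,S_s'$ of size $m$, and put $S_q=S_0\cup S_q'$.
2. *Detection.* For each $q$, run $\mathcal A$ on the subnetwork induced by $S_q$ to obtain a membership matrix $\hat C^{(q)}$.
3. *Stitching.* For $q\ge2$, choose $E_q\in\mathbf E_K$ to minimize $\|\hat C^{(q)}_{S_0*}E-\hat C^{(1)}_{S_0*}\|_0$.
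4. *Output.* Return the matrix $\hat C$ whose rows in $S_1$ come from $\hat C^{(1)}$ and whose rows in $S_q'$ come from $\hat C^{(q)}E_q$ for $q\ge2$.

## 3. Theoretical Results

Stitching requires the overlap to contain enough nodes from each community. The chance that it does not is controlled by

$$\omega_o=K\exp\left\{-\frac{o\,\pi_{min}^3}{4(1+\pi_{min})^2}\right\},\qquad \tilde\omega_o=K\exp\left\{-\frac{o\,\pi_{min}^3}{2(1+\pi_{min})^2}\right\}.$$

The first quantity is that of Chakrabarty et al. (2025), written out in their Theorem 4. The second, smaller one arises in our proof.

**Theorem 1.** *Suppose that $\epsilon>0$ and $\alpha\geq 0$ satisfy*

$$\mathbf P\Big(\min_{E\in\mathbf E_K}\|\hat C^{(q)}E-C_{S_q*}\|_0<\epsilon(o+m)\Big)\ge1-\alpha,\qquad q=1,\dots,s,\tag{3.1}$$

*and*

$$\epsilon(o+m)\le\frac{o\,\pi_{min}}{1+\pi_{min}}.\tag{3.2}$$

*Then the output of Algorithm 1 satisfies*

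$$\delta(\hat C,C)\le\frac{s(o+m)}{n}\,\epsilon\tag{3.3}$$

*with probability at least $1-\tilde\omega_o-s\alpha$ if $s\ge2$, and at least $1-\alpha$ if $s=1$. In particular, for every $s\geq 1$, (3.3) holds with probability at least*

$$1-(s-1)\omega_o-(5s-4)\alpha.\tag{3.4}$$

Conditions (3.1) and (3.2), with conclusion (3.3) at probability (3.4), form Theorem 2 of Chakrabarty et al. (2025). No independence is assumed among the subnetwork estimates, or between their errors and the overlap. The proof is in Section S1.

## 4. Application

The same proof yields the intermediate Theorem 1 of Chakrabarty et al. (2025), and it allows the overlap to be labeled by a vote. Let $E_q^*$ attain the minimum in (3.1).

**Corollary 1.** *Assume (3.1) and (3.2).*

*(a) For each $q$, with probability at least $1-\tilde\omega_o-\alpha$, the matrix $E_q^*$ is the unique minimizer of $\|\hat C^{(q)}_{S_0*}E-C_{S_0*}\|_0$ over $\mathbf E_K$.*

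*(b) For each $q\ge2$, with probability at least $1-\tilde\omega_o-2\alpha$, we have $E_q=E_q^*(E_1^*)^{-1}$.*

*(c) Theorem 1 remains true if each node of $S_0$ receives a most frequent label among its $s$ stitched labels.*

The earlier probabilities for (a) and (b) were $1-\omega_o-2\alpha$ and $1-\omega_o-4\alpha$. Part (c) covers `SONNET` itself, with brute force matching and no repetitions.

## 5. Discussion

The error bounds of Chakrabarty et al. (2025) for the stochastic blockmodel and the degree corrected blockmodel (their Theorems 5 and 7) are deduced from their general theorem. Theorem 1 can be used in its place.

To reach the constant in (3.2), it matters that the proof compares whole permutations. Take $K=3$, $\pi_{min}=1/3$, $o=20$ and $\epsilon(o+m)=5$, so that (3.2) is an equality. Let the communities have $5$, $5$ and $10$ nodes in the overlap. Suppose that the first estimate gives label 2 to two overlap nodes of community 1, the second gives label 1 to two overlap nodes of community 2, and there are no other errors. This outcome belongs to the event used in the proof. The confusion matrix on the overlap, with rows indexed by the second estimate, is

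$$\begin{pmatrix}3&4&0\\0&3&0\\0&0&10\end{pmatrix}.$$

The identity is the best permutation, yet the largest entry of the first row is off the diagonal. Both the label-by-label rule of Gao et al. (2017) and the greedy rule of Mukherjee et al. (2021) would align these estimates incorrectly. An argument through those rules therefore cannot replace the count on this event.

## Supplementary Material

### S1. Proof of Theorem 1

Put $p=\pi_{min}$ and $t=op/(1+p)$. Let $y_q$ be the labeling of $S_q$ given by $\hat C^{(q)}E_q^*$, where $E_q^*$ attains the minimum in (3.1). Let $B_q=\{i\in S_q:y_q(i)\ne z(i)\}$ be its set of errors, and let $X_k$ be the number of nodes of community $k$ in $S_0$. Consider the event

$$\mathcal E=\big\{2|B_q|<\epsilon(o+m)\text{ for all }q\big\}\cap\big\{X_k\ge t\text{ for all }k\big\}.$$

**The bound holds on $\mathcal E$.** Fix $q\ge 2$ and let $B=B_1\cup B_q$. By (3.2), $|B|<t$. On $S_0\setminus B$ we have $y_q=y_1=z$, so $y_q$ and $y_1$ disagree at fewer than $t$ nodes of $S_0$.

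A permutation $\sigma$ other than the identity moves at least two labels. The two corresponding communities have at least $2t$ nodes in $S_0$, and more than $t$ of these lie outside $B$. At each such node $\sigma\circ y_q$ and $y_1$ disagree. Hence the identity is the unique permutation that best matches $y_q$ to $y_1$ on $S_0$.

The labeling $\hat C^{(1)}$ is $\tau\circ y_1$ for some permutation $\tau$. Applying $\tau$ to two labelings does not change where they disagree, so the stitching step turns $\hat C^{(q)}$ into $\tau\circ y_q$ for every $q$. The output thus equals $\tau\circ z$ outside $B_1\cup\dots\cup B_s$, and

$$n\,\delta(\hat C,C)\le2\sum_{q=1}^s|B_q|<s\,\epsilon(o+m).$$

**The probability of $\mathcal E$.** Fix $k$. Draw the nodes of $S_0$ one at a time, and let $Y_j$ indicate that draw $j$ misses community $k$. Any $r$ specified draws all miss it with probability $\binom{n-n_k}{r}/\binom nr\le(1-p)^r$, where $n_k\ge pn$ is its size. Expanding the product gives

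$$\mathbb E\,(1+p)^{o-X_k}=\mathbb E\prod_{j=1}^o(1+pY_j)\le\sum_{r=0}^o\binom or p^r(1-p)^r=(1+p-p^2)^o .$$

By Markov's inequality,

$$\mathbf P(X_k<t)\le(1+p)^t\Big(1-\frac{p^2}{1+p}\Big)^o\le e^{-t\{p-\log(1+p)\}}\le\exp\Big\{-\frac{tp^2}{2(1+p)}\Big\}=\frac{\tilde\omega_o}{K}.$$

The second inequality uses $1-x\le e^{-x}$, and the third uses $p-\log(1+p)=\int_0^p\frac{u}{1+u}\,du\ge\frac{p^2}{2(1+p)}$. A union bound and (3.1) now give $\mathbf P(\mathcal E)\ge1-\tilde\omega_o-s\alpha$.

For $s\ge2$ this is at least (3.4), since $\tilde\omega_o\le(s-1)\omega_o$ and $s\le5s-4$. For $s=1$ we have $\hat C=\hat C^{(1)}$, and (3.1) gives (3.3) with probability at least $1-\alpha$, which equals (3.4). $\square$

### S2. Proof of Corollary 1

For a fixed $q$, the count in Section S1 uses only $\min_kX_k\ge t$ and the bounds on $|B_1|$ and $|B_q|$. These hold together with probability at least $1-\tilde\omega_o-2\alpha$. Since $\tau$ corresponds to $(E_1^*)^{-1}$, this proves (b).

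For (a), repeat the count with $z$ in place of $y_1$ and with $B=B_q$. It then uses only $\min_kX_k\ge t$ and the bound on $|B_q|$.

For (c), on $\mathcal E$ every stitched label of a node $i\notin B_1\cup\dots\cup B_s$ equals $\tau(z(i))$. The vote at such a node is unanimous, so the same error bound holds. When $s=1$, the vote changes nothing. $\square$

## References

arXiv:2612.33677 (2026), "Sharp Partial Recovery Guarantees in High-Dimensional Gaussian Mixture Models with a Growing Number of Components," preprint.

Chakrabarty, S., Sengupta, S., and Chen, Y. (2025), "Subsampling Based Community Detection for Large Networks," *Statistica Sinica*, 35, 1627–1648. (The numbering and the account of their argument follow the main text of the accepted version, SS-2022-0108. Its supplement was not consulted.)

Chen, Y., Kamath, G., Suh, C., and Tse, D. (2016), "Community Recovery in Graphs with Locality," arXiv:1602.03828.

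Chvátal, V. (1979), "The Tail of the Hypergeometric Distribution," *Discrete Mathematics*, 25, 285–287.

Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2017), "Achieving Optimal Misclassification Proportion in Stochastic Block Models," *Journal of Machine Learning Research*, 18, 1980–2024.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Mukherjee, S. S., Sarkar, P., and Bickel, P. J. (2021), "Two Provably Consistent Divide-and-Conquer Clustering Algorithms for Large Networks," *Proceedings of the National Academy of Sciences*, 118, e2100482118.

Mulzer, W. (2018), "Five Proofs of Chernoff's Bound with Applications," arXiv:1801.03365.

Zhou, Z. and Amini, A. A. (2020), "Optimal Bipartite Network Clustering," *Journal of Machine Learning Research*, 21; arXiv:1803.06031.
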